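# The Finite Field Multi-Way Relay Network with Correlated Sources: Arbitrary Topologies with a Private User per Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users with correlated memoryless sources exchange all their data over a full-duplex network of users and relays. Each node receives a finite field linear combination of the symbols sent by the other nodes, plus its own independent memoryless noise. The minimum number of channel uses per source symbol is determined whenever every relay has a private user, that is, a user linked to that relay alone. The remaining links, the source distribution, and the noise distributions are arbitrary. The minimum equals the cut-set bound, and a strong converse holds. In the optimal code, a user that has finished decoding cancels the code layers that its relay is too noisy to decode. For trees whose leaves are the users, the topologies on which the cut-set bound is tight for all sources and all noise distributions are characterized exactly.

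## I. Introduction

This paper concerns the lossless exchange of correlated sources over finite field networks with broadcast, interference, and noise at every node. We find the minimum rate, in channel uses per source symbol, for every such network in which each relay serves at least one user of its own.

The simplest network of this kind is the multi-way relay channel (MWRC), which has one relay and no links among the users. Ong, Timo, Lechner, Johnson, and Kellett [1] solved the three-user MWRC for two classes of sources and channels. Larger networks arise when, for example, several base stations each serve some terminals and also overhear one another. They have a difficulty that the MWRC does not. A node may have to transmit at a high rate to one neighbor while being overheard by a noisy relay. The relay then cannot decode what it hears, and it wastes capacity if it forwards its noise.

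For independent messages, Ong et al. [2] found the capacity region of the finite field MWRC using *functional-decode-forward*, in which the relay decodes a sum of codewords. Nazer and Gastpar [3] and Nam et al. [4] treated single-source multicast over noisy finite field networks with interference but without broadcast. Avestimehr et al. [5] solved linear finite field networks with both broadcast and interference but without noise. Xie [6] developed decode-forward schemes for networks in which all nodes want all messages.

For correlated sources and noiseless channels, Wyner et al. [7] solved the three-user relay problem using Slepian-Wolf coding [8]. Ho et al. [9] treated multicast over wired networks, and Mohajer et al. [10] characterized source exchange over linear deterministic networks.

Less is known when the sources are correlated and the channels are noisy. The results of [1] were extended to further classes of sources and to more users in [11]–[13], and the MWRC with an orthogonal uplink was solved in [14]. These works all have one relay and no direct links. For general networks, compress-forward and decode-forward schemes were given in [15] and [16].

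We allow any number of relays, direct links, cycles, and a different noise distribution at each node. The code combines known tools:

- random mappings with a time-expanded cut analysis [5], [10];
- linear codes for decoding sums [2], [3], [17];
- layers from which better-informed receivers decode earlier [18];
- cancellation of interference over the air [19].

The new step is a schedule under which each private user finishes decoding before its relay runs out of capacity, together with a rank inequality showing that this schedule loses nothing across any cut. We also prove a converse showing that the assumption on the relays cannot simply be dropped.

## II. Main Results

### A. Channel Model

Let $\mathcal V$ be a set of $M$ nodes. At least one of them is a *user*, and those that are not users are *relays*. Let $\mathcal F$ be a field with $q$ elements. In each channel use, node $v$ sends $X_v\in\mathcal F$ and receives

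$$
Y_v=\sum_{u\in\mathcal V}g_{vu}X_u+N_v. \tag{1}
$$

The gains $g_{vu}\in\mathcal F$ are fixed and known, with $g_{vv}=0$. We say that $v$ *hears* $u$ if $g_{vu}\ne0$. This relation need not be symmetric. The noise $N_v\in\mathcal F$ has an arbitrary distribution, is i.i.d. over time, and is independent across nodes and of the sources. Logarithms are to base two, and

$$
C_v=\log q-H(N_v).
$$

User $i$ has a finite-alphabet source $W_i$, and the relays have none. For $Z\subseteq\mathcal V$, let $W_Z$ be the tuple of sources of the users in $Z$, and let $W=W_{\mathcal V}$. A block $\mathbf W$ consists of $m$ independent copies of $W$.

An $(m,n)$ code uses the channel $n$ times. At time $t$, each node sends a function of its own source block and of the symbols it received before time $t$. At the end, every user estimates $\mathbf W$ from its source block and its received symbols. An error occurs if any estimate is wrong.

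A rate $\kappa>0$ is *achievable* if there are $(m,\lfloor\kappa m\rfloor)$ codes whose error probability tends to zero as $m\to\infty$. The *minimum rate* $\kappa^*$ is the infimum of the achievable rates.

### B. Definitions

A *cut* is a set $Z\subseteq\mathcal V$ that contains a user. Its *boundary* $\partial Z$ is the set of nodes in $Z$ that hear some node outside $Z$. Write

$$
h(Z)=H(W|W_Z),\qquad h_i=h(\{i\}),\qquad C(\partial Z)=\sum_{v\in\partial Z}C_v .
$$

Enlarging $Z$ cannot increase $h(Z)$. Define

$$
\Phi=\max_{\text{cuts }Z}\ \frac{h(Z)}{C(\partial Z)}, \tag{2}
$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

We use the following properties of the topology.

- A user is a *private user* of relay $r$ if it is heard by $r$, is heard by no other node, and hears no node other than $r$.
- The network is a *tree network* if hearing is symmetric, the resulting graph is a tree, and the users are exactly its leaves.
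- A relay in a tree network is a *transit relay* if it is not adjacent to any user.

### C. Main Results

Suppose that every relay has a private user. We show that, for all source and noise distributions,

$$
\kappa^*=\Phi. \tag{3}
$$

The same holds if some relays have no private user, provided that each such relay $r$ satisfies $H(N_r)\le H(N_i)$ for all users $i$ (Theorem 3). At rates below $\Phi$, the probability of correct decoding decays exponentially in every network (Theorem 1).

For a tree network with any given field and gains, (3) holds for all source and noise distributions if and only if no transit relay is adjacent to a node of degree three or more (Theorem 4). Table I collects these results.

**Table I. When the minimum rate equals $\Phi$**

| Network | Sources and noise | $\kappa^*=\Phi$ | Reference |
|---|---|---|---|
| One relay, no direct links | special classes | yes | [1], [11]–[13] |
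| Any topology with a private user per relay | all | yes | Theorem 3 |
| Tree network with no transit relay next to a node of degree $\ge3$ | all | yes | Theorem 4 |
| Any other tree network | some | no | Theorem 4 |

We make no claim about achievability at the single rate $\kappa=\Phi$. In the last row of the table we prove a strict gap but do not determine $\kappa^*$.

*Remark 1.* If $\partial Z$ contains a user $i$, the ratio in (2) is at most $h_i/C_i$. It therefore suffices to check the single-user cuts and the cuts whose boundary contains only relays. In the MWRC with relay $0$, every user is private, and (3) becomes

$$
\kappa^*=\max_i\frac{H(W|W_i)}{\log q-\max\{H(N_0),H(N_i)\}}.
$$

This is the threshold of [1], without its assumptions on the sources, the noise, or the number of users.

*Remark 2.* Add a two-way link between users 1 and 2 of the three-user MWRC. User 3 is still private, so

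$$
\kappa^*=\max\left\{\frac{h_1}{C_1},\frac{h_2}{C_2},\frac{h_3}{C_3},\frac{h_3}{C_0},\frac{H(W_3|W_1,W_2)}{C_0}\right\}.
$$

The ratios $h_1/C_0$ and $h_2/C_0$ do not appear. Users 1 and 2 can exchange far more data than the relay could decode, and the relay loses nothing by overhearing them.

Sections III and IV contain the proofs.

## III. Conditions for Achievability

### A. Necessary Conditions for Achievability

The necessary condition is a cut-set bound. For additive noise, a standard counting argument gives it in strong form. Related strong converses for independent messages appear in [20].

**Theorem 1.** *Consider any network (1) and any $\kappa<\Phi$. For $(m,n)$ codes with $n\le\kappa m$, the probability of correct decoding decays exponentially in $m$.*

*Proof.* Choose a cut $Z$ for which $2\delta:=h(Z)-\kappa C(\partial Z)>0$, and let $D=\partial Z$. Fix $\mathbf W_Z$ and the noise sequences of all nodes outside $D$.

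Nodes in $Z\setminus D$ hear only nodes in $Z$. By induction on time, the received sequences $\mathbf Y_D$ therefore determine everything sent and received in $Z$. In particular, they determine the estimate of a user in $Z$. If that estimate is correct, then $\mathbf Y_D$ determines $\mathbf W$. A second induction on time then determines all channel inputs, and hence $\mathbf N_D$. Thus at most $q^{n|D|}$ values of $(\mathbf W,\mathbf N_D)$ lead to correct decoding.

Let $\Lambda=-\log p(\mathbf W|\mathbf W_Z)-\log p(\mathbf N_D)$. A value of $(\mathbf W,\mathbf N_D)$ has conditional probability $2^{-\Lambda}$, so

$$
\Pr\{\text{correct}\}\le\Pr\{\Lambda<n|D|\log q+m\delta\}+2^{-m\delta}.
$$

The variable $\Lambda$ is a sum of $O(m)$ independent bounded terms, and

$$
\mathbb E\Lambda=n|D|\log q+mh(Z)-nC(\partial Z)\ge n|D|\log q+2m\delta .
$$

Hoeffding's inequality completes the proof. ∎

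### B. Sufficient Conditions for Achievability

**Theorem 2.** *Suppose that $\Phi<\infty$ and that every relay $r$ is of at least one of the following types:*

*(i) there is a user $j_r$, heard by $r$ and by no other node, with $h_{j_r}\le\Phi C_r$;*

*(ii) $h_i\le\Phi C_r$ for every user $i$.*

*Then every rate $\kappa>\Phi$ is achievable.*

We first build a protocol for the noiseless network in which each node stops listening once it has used up its capacity. We then run the rounds of this protocol as superimposed code layers on the noisy network.

If $\Phi=0$, every user already knows $W$. Assume then that $0<\Phi<\mu<\kappa$. Choose $\Delta>0$ so small that $\Phi C_v+(M+2)\Delta<\mu C_v$ whenever $C_v>0$. Define the nondecreasing function

$$
\nu(0)=0,\qquad \nu(x)=\lceil x/\Delta\rceil+M+1\quad(x>0),
$$

and set

$$
K_v=\nu(\Phi C_v),\qquad T_i=\nu(h_i),\qquad T=\max_iT_i .
$$

Node $v$ will listen for at most $K_v$ rounds, and user $i$ will decode after $T_i$ rounds. By the choice of $\Delta$,

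$$
K_v\Delta<\mu C_v\qquad\text{if }C_v>0. \tag{4}
$$

The cut $\{i\}$ gives $h_i\le\Phi C_i$. Together with the hypothesis of the theorem, this gives

$$
T_i\le K_i,\qquad T_{j_r}\le K_r\ \text{ for type (i)},\qquad T\le K_r\ \text{ for type (ii)}. \tag{5}
$$

None of these numbers depends on $m$.

#### 1) A rank inequality

In the noiseless protocol, the set of nodes that cannot distinguish two source blocks shrinks from round to round. The following lemma shows that enough equations enter every such shrinking set.

**Lemma 1.** *Let $i$ be a user, and let $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{T_i}$ be sets containing $i$, with $h(Z_0)>0$. Let $\rho_k$ be the rank of the matrix $(g_{vu})$ with rows $\{v\in Z_k:K_v\ge k\}$ and columns $\{u:u\notin Z_{k-1}\}$. Then*

$$
\Delta\sum_{k=1}^{T_i}\rho_k\ge h(Z_0)+\Delta. \tag{6}
$$

*Proof.* Let $J=\nu(h(Z_0))$. Every user $j\in Z_0$ has $h_j\ge h(Z_0)$, so

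$$
K_j\ge T_j\ge J\qquad\text{for every user }j\in Z_0. \tag{7}
$$

In particular, $J\le T_i$.

There are at most $M$ indices $k$ with $Z_k\ne Z_{k-1}$. If $\rho_k\ge1$ for every other $k\le J$, then $\sum_k\rho_k\ge J-M\ge h(Z_0)/\Delta+1$, which is (6).

Otherwise there is a $k\le J$ with $Z_k=Z_{k-1}=:Z$ and $\rho_k=0$. Let $v\in\partial Z$. Since $v$ hears a node outside $Z$ and $\rho_k=0$, we must have

$$
K_v<k\le J.
$$

By (7), $v$ is not a user. By (5), it is not a relay of type (ii). So it is a relay of type (i), and $T_{j_v}\le K_v<J$. Applying (7) once more shows that $j_v\notin Z_0$.

Now take any $s\le k$. In the matrix defining $\rho_s$, each $v\in\partial Z$ with $K_v\ge s$ indexes a row, and $j_v$ indexes a column. The user $j_v$ is heard by $v$ alone, so these rows and columns form a diagonal submatrix with nonzero diagonal. Hence

$$
\sum_{s=1}^k\rho_s\ \ge\ \sum_{s=1}^k\big|\{v\in\partial Z:K_v\ge s\}\big|\ =\ \sum_{v\in\partial Z}K_v .
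$$

Finally, $Z$ is a cut contained in $Z_0$, so $0<h(Z_0)\le h(Z)\le\Phi C(\partial Z)$. In particular, some $v\in\partial Z$ has $C_v>0$. The definition of $K_v$ then gives $\Delta\sum_{v\in\partial Z}K_v\ge\Phi C(\partial Z)+\Delta$, and (6) follows. ∎

#### 2) The noiseless protocol

Let $\ell=\lceil m\Delta/\log q\rceil$. The protocol has $T$ rounds. The initial state $S_v(0)$ is the source block of $v$ if $v$ is a user, and is empty if $v$ is a relay. In round $k$, every node $u$ sends a packet $P_u(k)$, which produces sums $Q_v(k)$:

$$
P_u(k)=\phi_{u,k}\big(S_u(k-1)\big)\in\mathcal F^\ell,\qquad Q_v(k)=\sum_ug_{vu}P_u(k).
$$

If $k\le K_v$, then $S_v(k)=(S_v(k-1),Q_v(k))$. Otherwise $S_v(k)=S_v(k-1)$. A node that has stopped listening continues to send. Once the maps $\phi_{u,k}$ are fixed, all packets and sums are functions of $\mathbf W$.

**Lemma 2.** *The maps can be chosen so that, with probability tending to one as $m\to\infty$, every user $i$ recovers $\mathbf W$ from $S_i(T_i)$.*

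*Proof.* Let $\mathcal T$ be the set of blocks $\mathbf w$ of positive probability such that

$$
p(\mathbf w|\mathbf w_Z)\ge2^{-m(h(Z)+\Delta/2)}\qquad\text{for every cut }Z.
$$

By the law of large numbers, $\Pr\{\mathbf W\in\mathcal T\}\to1$. For each cut $Z$, at most $2^{m(h(Z)+\Delta/2)}$ members of $\mathcal T$ share a value of $\mathbf w_Z$. User $i$ looks for a unique member of $\mathcal T$ that produces its state $S_i(T_i)$.

Choose all values of all maps independently and uniformly. Fix a user $i$ and distinct $\mathbf w,\mathbf w'\in\mathcal T$ with $\mathbf w_i=\mathbf w_i'$. Run the protocol on both blocks, and let $Z_k$ be the set of nodes whose two states agree after round $k$. These sets decrease with $k$. The set $Z_0$ is determined by the two blocks. It has $h(Z_0)>0$, because two distinct blocks of positive probability agree on it.

Fix a decreasing chain $z_0=Z_0,z_1,\dots,z_{T_i}$ with $i\in z_{T_i}$. Condition on the maps of the rounds before $k$, and suppose that $Z_{k-1}=z_{k-1}$. The difference $E_u$ between the two packets of node $u$ in round $k$ is zero for $u\in z_{k-1}$. For $u\notin z_{k-1}$, these differences are independent and uniform on $\mathcal F^\ell$. The event $Z_k=z_k$ requires

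$$
\sum_{u\notin z_{k-1}}g_{vu}E_u=0\qquad\text{for all }v\in z_k\text{ with }K_v\ge k.
$$

These equations hold with probability $q^{-\ell\rho_k}$, where $\rho_k$ is the rank associated with the chain. By Lemma 1, the chain occurs with probability at most

$$
q^{-\ell\sum_k\rho_k}\le2^{-m(h(z_0)+\Delta)}.
$$

For fixed $\mathbf w$, sum this bound over the users, over the at most $2^{M(T+1)}$ chains, and over the blocks $\mathbf w'$ that give the initial set of each chain. Averaged over the maps, the error probability is at most

$$
\Pr\{\mathbf W\notin\mathcal T\}+M\,2^{M(T+1)}\,2^{-m\Delta/2},
$$

which tends to zero. Some choice of maps does at least as well as the average. ∎

#### 3) Nested linear codes

Let $n_0=\lceil\mu m\rceil$ and $K'_v=\min\{K_v,T\}$.

**Lemma 3.** *There are matrices $G_1,\dots,G_T\in\mathcal F^{\ell\times n_0}$ and sets $\mathcal D_v\subseteq\mathcal F^{n_0}$ with the following properties for each node $v$. A length-$n_0$ noise sequence at $v$ lies in $\mathcal D_v$ with probability tending to one. If $\mathbf e\in\mathcal D_v$, then any packets $a_1,\dots,a_{K'_v}\in\mathcal F^\ell$ can be recovered from*

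$$
\sum_{k\le K_v'}a_kG_k+\mathbf e .
$$

*Proof.* If $C_v=0$, there is nothing to recover, and we take $\mathcal D_v=\mathcal F^{n_0}$. By (4), there is a $\delta>0$ with $K_v\Delta<\mu(C_v-\delta)$ for all other nodes. For each of them, let $\mathcal E_v$ be a typical set for the noise, with probability tending to one and size at most $2^{n_0(H(N_v)+\delta)}$.

Let $\mathcal D_v$ consist of those $\mathbf e\in\mathcal E_v$ for which $\mathbf e+\sum_{k\le K'_v}a_kG_k\notin\mathcal E_v$ for every nonzero tuple $(a_k)$. When the noise lies in $\mathcal D_v$, the true tuple is the only one that leaves a residual in $\mathcal E_v$.

Choose the matrix entries independently and uniformly. Each nonzero tuple then gives a uniform vector. Hence, for $\mathbf e\in\mathcal E_v$,

$$
\Pr\{\mathbf e\notin\mathcal D_v\}\le q^{\ell K_v}\,|\mathcal E_v|\,q^{-n_0}\le q^{K_v}\,2^{mK_v\Delta-n_0(C_v-\delta)}\to0 .
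$$

Averaging over the noise and summing over the nodes shows that one choice of matrices works for all nodes. ∎

#### 4) Pipelining and cancellation

*Proof of Theorem 2.* We send $L$ source blocks of length $m$ in $L+T-1$ channel blocks of length $n_0$. A superscript $(s)$ refers to the noiseless protocol run on source block $s$. Packets and sums with $s\notin\{1,\dots,L\}$ are zero.

Layer $k$ of channel block $b$ carries round $k$ for source block $b-k+1$. Node $u$ forms

$$
\sum_{k=1}^TP_u^{(b-k+1)}(k)\,G_k . \tag{8}
$$

For each relay $r$ of type (i), the user $j_r$ adds to (8) the cancellation signal

$$
-g_{rj_r}^{-1}\sum_{K_r<k\le T}Q_r^{(b-k+1)}(k)\,G_k . \tag{9}
$$

All other nodes send (8) unchanged. Every node computes its signal from its own estimates.

Suppose that decoding in Lemma 2 succeeds on all $L$ source blocks, and that every noise block of every node $v$ lies in $\mathcal D_v$. For fixed $L$, this event has probability tending to one. We claim that, on this event, each node $v$ knows $S_v^{(s)}(k)$ by the end of channel block $s+k-1$. The states with $k=0$ are known from the start, and we use induction on the channel block $b$.

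At the start of block $b$, every node knows the states required in (8). If $j$ is a user and $k>T_j$, then $j$ has also completed round $T_j$ for source block $b-k+1$. It therefore knows that entire source block and can compute every sum in its protocol. Since $T_{j_r}\le K_r$, user $j_r$ can compute (9).

By linearity, the signals (8) produce at node $v$ the vector

$$
\sum_{k=1}^TQ_v^{(b-k+1)}(k)\,G_k+\mathbf N_v .
$$

The terms with $k>K_v$ are removed in one of three ways.

- If $v$ is a user, then $k>K_v\ge T_v$. It computes these terms and subtracts them.
- If $v$ is a relay of type (i), the signal (9) cancels them. No other node hears that signal.
- If $v$ is a relay of type (ii), there are no such terms.

By Lemma 3, node $v$ now recovers $Q_v^{(b-k+1)}(k)$ for all $k\le K_v'$. This completes the induction, and so every user decodes all $L$ source blocks.

Fix $L$ with $\mu(L+T-1)/L<\kappa$. To send $m'$ source tuples, take $m=\lceil m'/L\rceil$ and fix the surplus tuples to values that minimize the conditional error probability. For large $m'$, the code uses at most $\kappa m'$ channel symbols. Hence $\kappa$ is achievable. ∎

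## IV. Necessary and Sufficient Conditions

We now identify topologies on which Theorems 1 and 2 meet for every source.

### A. Networks with Private Users

**Theorem 3.** *Consider a network (1) in which every relay $r$ either has a private user or satisfies $H(N_r)\le H(N_i)$ for all users $i$. For every source distribution, $\kappa^*=\Phi$. Every rate above $\Phi$ is achievable, and at every rate below $\Phi$ the probability of correct decoding decays exponentially.*

*Proof.* Theorem 1 gives the converse and settles the case $\Phi=\infty$. Let $\Phi<\infty$.

If $j$ is a private user of $r$, then the cut $Z=\{j,r\}$ has $h(Z)=h_j$ and $\partial Z\subseteq\{r\}$. So $h_j\le\Phi C_r$, and $r$ is of type (i). Every other relay has $h_i\le\Phi C_i\le\Phi C_r$ for all users $i$, and is of type (ii). Theorem 2 applies. ∎

### B. Tree Networks

For tree networks we can say exactly when private users can be dispensed with.

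**Theorem 4.** *Fix a tree network, including its field and gains. Then $\kappa^*=\Phi$ for all source and noise distributions if and only if no transit relay is adjacent to a node of degree three or more.*

*Remark 3.* On a tree network, $\Phi$ is the usual cut-set bound, that is, the least $\kappa$ for which some input distribution satisfies $h(Z)\le\kappa I(X_{Z^c};Y_Z|X_Z)$ for all cuts. Indeed, this mutual information never exceeds $C(\partial Z)$. For the other direction, take independent uniform inputs, and let $Z'$ be a connected component of $Z$ that contains a user. Each node of $\partial Z'$ has a neighbor outside $Z$ that no other node of $Z'$ hears. So the mutual information is at least $C(\partial Z')$, while $h(Z)\le h(Z')\le\Phi C(\partial Z')$.

The two directions of Theorem 4 are proved in turn.

#### 1) No transit relay is adjacent to a node of degree three or more

By Theorem 1, we may assume that $\Phi<\infty$. A relay adjacent to a user has a private user, and so is of type (i).

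Let $r$ be a transit relay, and walk away from it along any edge. The first node reached is a relay of degree two. If the next node is not a user, then the first node is itself a transit relay, so the next node also has degree two. Continuing in this way, we see that each component left after deleting $r$ is a path containing exactly one user.

For any user $i$, the component containing $i$, together with $r$, is therefore a cut $Z$ with $h(Z)=h_i$ and $\partial Z=\{r\}$. So $r$ is of type (ii). Theorems 1 and 2 give $\kappa^*=\Phi$.

#### 2) Some transit relay is adjacent to a node of degree three or more

Let the transit relay $r$ be adjacent to a node $a$ of degree at least three. Let $b_1,\dots,b_d$ be the other neighbors of $r$. They are relays, and $d\ge1$. We construct sources and noise with $\Phi=1<\kappa^*$. At rate one, $a$ would have to send an almost uniform sequence, while $r$ would have to forward information about it that is almost free of noise. An argument of the strong data processing type [21] shows that these demands are incompatible.

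*The construction.* Delete $r$. Call the component containing $a$ the *near side*, and call the remaining components the *far side*. Deleting $a$ splits the near side into at least two components, each containing a user. Let $\mathcal S$ be one of them.

Let $\theta=1/(d+2)$. At each of $r,b_1,\dots,b_d$, let the noise be zero with probability $\theta$ and uniform on $\mathcal F$ otherwise. These nodes have a common value $C_v=c\in(0,\log q)$. All other nodes are noiseless.

Take independent variables $W'$ and $W''$ with $H(W')=\log q-c$ and $H(W'')=c$. Users on the far side observe $W'$. Users in $\mathcal S$ observe a constant. The other users on the near side observe $(W',W'')$. Thus $H(W)=\log q$.

*The value of $\Phi$.* Consider a cut $Z\ne\mathcal V$. Its boundary is nonempty, and there are three cases.

- If $\partial Z$ contains a noiseless node, then $h(Z)\le\log q\le C(\partial Z)$.
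- If $Z$ contains a far user, then $h(Z)\le c\le C(\partial Z)$.
- Otherwise, $Z$ contains a near user and $\partial Z$ contains no near node. Then $Z$ contains the whole near side, and $h(Z)=0$.

A single user in $\mathcal S$ gives the ratio one. Hence $\Phi=1$.

*The gap.* Suppose that $\kappa^*=1$. Then there is a sequence of $(m,n)$ codes with $m\to\infty$, $n/m\to1$, and vanishing error probability. For these codes, abbreviate

$$
X_t=g_{ra}X_a[t],\qquad N_t=N_r[t],\qquad V_t=X_t+N_t,
$$

$$
A_t=X_r[t],\qquad B_t=(Y_{b_1}[t],\dots,Y_{b_d}[t]),\qquad \Pi_t=(A_t,B_t).
$$

A superscript $t$ denotes the first $t$ terms of a sequence. The construction has the following four consequences.

(a) $A_t$ is a function of $(V^{t-1},\Pi^{t-1})$. This is because the relays $b_j$ have no sources, so their inputs are functions of their past outputs.

(b) $X^n$ is a function of $(\mathbf W,\Pi^n)$. This is because the near side is noiseless and hears no outside node but $r$.

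(c) Every far node other than the $b_j$ is noiseless, so there are functions $\psi_{j,t}$ with

$$
Y_{b_j}[t]=g_{b_jr}A_t+\psi_{j,t}(\mathbf W',Y_{b_j}^{t-1})+N_{b_j}[t].
$$

In particular, $B_t$ is independent of $(\mathbf W,N^n)$ given $(\mathbf W',\Pi^{t-1},A_t)$.

(d) The estimate of a user in $\mathcal S$ is a function of $X^n$. The estimate of a user in the component of $b_1$ is a function of $(\mathbf W',Y_{b_1}^n)$. By Fano's inequality,

$$
H(\mathbf W|X^n)=o(n),\qquad I(\mathbf W;Y_{b_1}^n|\mathbf W')\ge nc-o(n). \tag{10}
$$

We derive contradictory bounds on

$$
\alpha=\sum_{t=1}^nH(A_t|\Pi^{t-1}).
$$

*Step 1: a lower bound on $\alpha$.* By (10), the chain rule, and (c),

$$
nc-o(n)\le I(\mathbf W;\Pi^n|\mathbf W')=\sum_tI(\mathbf W;A_t|\mathbf W',\Pi^{t-1})\le\alpha. \tag{11}
$$

*Step 2: the relay forwards almost no noise.* Let $\upsilon$ be the uniform distribution on $\mathcal F$. For a distribution $\pi$ on $\mathcal F$, define

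$$
\gamma(\pi)=H\big(\theta\pi+(1-\theta)\upsilon\big)-(\log q-c).
$$

The distribution $\theta\pi+(1-\theta)\upsilon$ is the $\pi$-mixture of the $q$ distinct translates of the noise distribution. By strict concavity of entropy, $\gamma(\pi)\ge0$, with equality only if $\pi$ is a point mass.

Let $\pi_t$ be the conditional distribution of $g_{b_1r}A_t$ given $(\mathbf W,Y_{b_1}^{t-1})$. By (10) and (c),

$$
nc-o(n)\le n\log q-H(Y_{b_1}^n|\mathbf W)=nc-\sum_t\mathbb E\,\gamma(\pi_t).
$$

So $\sum_t\mathbb E\,\gamma(\pi_t)=o(n)$. By continuity and compactness, for each $\epsilon>0$ there is a constant $\beta$ such that $H(\pi)\le\epsilon+\beta\gamma(\pi)$ for all $\pi$. It follows that $\sum_tH(A_t|\mathbf W,Y_{b_1}^{t-1})=o(n)$. Since $N^n$ is independent of $\mathbf W$, the chain rule and (c) now give

$$
I(N^n;\mathbf W,\Pi^n)\le\sum_tH(A_t|\mathbf W,\Pi^{t-1})=o(n). \tag{12}
$$

*Step 3: two entropy bounds.* By (a), $I(V^n;\Pi^n)\ge\sum_tI(V^n;A_t|\Pi^{t-1})=\alpha$. Therefore

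$$
\alpha\le n\log q-H(V^n|\Pi^n). \tag{13}
$$

By (c), $I(\mathbf W;B_t|\Pi^{t-1},A_t)\le dc$, so $I(\mathbf W;\Pi^n)\le\alpha+ndc$. Also, $H(X^n|\Pi^n)\ge H(\mathbf W|\Pi^n)-H(\mathbf W|X^n)$. Using (10) and $H(\mathbf W)=m\log q$, we obtain

$$
n\log q-H(X^n|\Pi^n)\le\alpha+ndc+o(n). \tag{14}
$$

*Step 4: contraction.* Let $\Omega_t=(\Pi^n,X^{t-1},N^{t-1})$. By (b) and (12),

$$
\sum_tI(N_t;X_t,\Omega_t)\le\sum_tI(N_t;\mathbf W,\Pi^n,N^{t-1})=I(N^n;\mathbf W,\Pi^n)=o(n).
$$

Let $\tilde N$ have the distribution of $N_t$ and be independent of everything else. Compare the conditional distributions of $X_t+N_t$ and $X_t+\tilde N$ given $\Omega_t$. By Pinsker's inequality, their total variation distance, averaged over $\Omega_t$ and $t$, tends to zero. Entropy is bounded and uniformly continuous on the distributions on $\mathcal F$. Since $\Omega_t$ determines $(\Pi^n,V^{t-1})$,

$$
\begin{aligned}
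H(V^n|\Pi^n)&\ge\sum_tH(X_t+N_t|\Omega_t)\\
&\ge\sum_tH(X_t+\tilde N|\Omega_t)-o(n)\\
&\ge\theta\sum_tH(X_t|\Omega_t)+(1-\theta)n\log q-o(n),
\end{aligned}
$$

where the last line uses concavity of entropy. Moreover, by (b) and (12),

$$
\sum_tH(X_t|\Omega_t)\ge H(X^n|\Pi^n,N^n)\ge H(X^n|\Pi^n)-o(n).
$$

Hence

$$
n\log q-H(V^n|\Pi^n)\le\theta\big[n\log q-H(X^n|\Pi^n)\big]+o(n). \tag{15}
$$

Combining (13)–(15) gives $\alpha\le\theta(\alpha+ndc)+o(n)$, that is,

$$
\alpha\le\frac{d}{d+1}\,nc+o(n).
$$

This contradicts (11). Since $\kappa^*\ge1$ by Theorem 1, we conclude that $\kappa^*>1=\Phi$. This proves Theorem 4. ∎

*Remark 4.* The smallest such tree has three relays on a path $a$, $r$, $b_1$, with two users at $a$ and one at $b_1$. Attach to $r$ a fourth user that is noiseless and observes $W'$. Counting it as a far user in the calculation above shows that $\Phi$ is still one, and Theorem 3 now gives $\kappa^*=1$. The new user brings no new data and adds a decoding requirement, yet its presence strictly lowers the minimum rate.
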